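# VANISHING STRONG DAMPING IN DIRICHLET BOUNDARY CONTROL OF THE DYNAMICAL LAMÉ SYSTEM ON LIPSCHITZ DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong (Kelvin–Voigt) damping is used to regularize $L^2$ Dirichlet boundary control of the dynamical Lamé system. We determine for which isotropic damping laws this regularization is consistent, for $L^2$ tracking problems with zero initial data in two and three dimensions. As the damping parameter $\rho$ tends to zero, the optimal controls converge to the undamped one for all bounded Lipschitz domains, targets and closed convex constraints if and only if the viscosity coefficients are proportional to the Lamé parameters. In that case the control-to-state operator is bounded uniformly in $\rho$. For every non-proportional law we construct a Lipschitz domain on which controls of size $e^{-c/\rho}$ generate, in the limit, a fixed nonzero elastic wave. On this domain the unconstrained optimal controls converge to a wrong limit for suitable targets. Each damped problem is nevertheless well posed on every bounded Lipschitz domain, and the upper exponential growth rate of the control-to-state operator is identified exactly.

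*Key words and phrases.* Optimal control, dynamical Lamé system, Dirichlet boundary control, vanishing viscosity, hidden regularity, Lipschitz domains.

## 1. INTRODUCTION

We study the limit $\rho\to0$ in the optimal control problems

$$
\text{Minimize}\quad J_\rho(u)=\tfrac12\|S_\rho u-y_d\|_Y^2+\tfrac\alpha2\|u\|_U^2,\qquad u\in U_{\rm ad}.\tag{1.1}
$$

Here $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded Lipschitz domain, $T,\alpha>0$, and

$$
I=(0,T),\quad Q=I\times\Omega,\quad\Sigma=I\times\partial\Omega,\quad Y=L^2(Q)^d,\quad U=L^2(\Sigma)^d .
$$

The target $y_d$ belongs to $Y$. The set $U_{\rm ad}\subset U$ is nonempty, closed and convex, the main example being $\{u_a\le u\le u_b\}$.

With the strain tensor $\varepsilon(y)$, let the elastic and viscous stresses be

$$
\sigma(y)=\lambda\operatorname{div}y\,\mathrm{id}+2\mu\varepsilon(y),\qquad
\tilde\sigma(y)=\tilde\lambda\operatorname{div}y\,\mathrm{id}+2\tilde\mu\varepsilon(y),
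$$

where the constants $\mu,\ \lambda+\mu,\ \tilde\mu,\ \tilde\lambda+\tilde\mu$ are positive. For $0\le\rho\le1$ the state $y=S_\rho u$ solves

$$
\begin{cases}
y_{tt}-\operatorname{div}\sigma(y)-\rho\operatorname{div}\tilde\sigma(y_t)=0&\text{in }Q,\\
y(0)=y_t(0)=0&\text{in }\Omega,\\
y=u&\text{on }\Sigma .
\end{cases}\tag{1.2}
$$

The damping is called *proportional* if $\lambda\tilde\mu=\tilde\lambda\mu$. For example, a solid with $\lambda>0$ and no bulk viscosity, $\tilde\lambda=-2\tilde\mu/3$, has non-proportional damping.

The undamped problem lacks the smoothing property on which the usual analysis of semi-smooth Newton methods rests. Kröner, Kunisch and Vexler [13] therefore added strong damping to the wave equation. Kröner [12] did the same for the Lamé system, with $\tilde\sigma=\sigma$ and a $C^2$ boundary, proved superlinear convergence for $\rho>0$, and proposed the damped problem as a regularization of the undamped one. However, the bound for $S_\rho$ in [12, Theorem 3.6] degenerates as $\rho\to0$, and convergence of the optimal controls is not proved there. It thus remains to decide whether the regularized problem approximates the original one. We obtain the following answers.

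1. On every bounded Lipschitz domain each $S_\rho:U\to Y$ is bounded, and $\limsup_{\rho\to0}\rho\log\|S_\rho\|=\omega T$. The number $\omega\in[0,\infty)$ is determined by the stationary Lamé system with complex parameters (Theorem 3.2).

2. For proportional damping, $S_\rho$ is bounded uniformly in $\rho$ and the optimal controls converge. The error is $O(\rho^{1/4})$ if the bounds $u_a\le0\le u_b$ do not depend on time and $y_d$ is $H^1$ in time. On $C^2$ domains and on polygons the same holds for every damping law (Theorems 3.5 and 5.1).

3. For every non-proportional law there is a Lipschitz domain with $\|S_\rho\|\ge e^{cT/\rho}$ for small $\rho$. On one side of this domain and during a final time interval of fixed length, two components of the control become free of cost in the limit. For suitable targets the optimal controls then converge to a wrong limit. This happens without constraints and, along a sequence of parameters, for suitable bounds $u_a,u_b\in L^r(\Sigma)^d$ with $r>2$, the class of bounds used in [12] (Theorem 5.2 and Corollary 5.3).

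Together, the last two results characterize the damping laws that are consistent on all Lipschitz domains (Theorem 5.4). The failure has no analogue for the wave equation of [13], where a single modulus makes the damping proportional.

We mention the closest earlier work. Hidden regularity without damping is proved on smooth domains in [14] for the wave equation and in [2] for the Lamé system. Dirichlet control with fixed strong damping is treated in [3, 16]. A vanishing viscosity limit for a one-dimensional controllability problem is analyzed in [4]. Our stationary condition plays a role similar to that of the stability conditions for viscous boundary layers in [15].

The stationary $L^2$ Dirichlet problem on Lipschitz domains was solved for real Lamé parameters in [10]. Solvability of this kind is stable under small complex perturbations [1], but can fail for nonsymmetric systems [20]; see [6] for a related counterexample concerning layer potentials. By Theorem 3.2, a stationary counterexample gives growth of $\|S_\rho\|$ along a sequence. A wrong limit requires more, because the amplification occurs at frequencies of order $1/\rho$ and must be used to generate a fixed, slowly varying state. For this purpose we construct boundary correctors that depend holomorphically on the frequency and combine them with an all-pass filter in time. Reducing a boundary norm by repeated oscillating corrections is an idea from Wolff's work [21]. Our weight on the slopes is used like the special functions in Burkholder's method [5].

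Section 2 contains two lemmas on an abstract control problem. Section 3 gives the estimates for the damped system. The rough boundary is constructed in Section 4, and the optimal controls are analyzed in Section 5.

## 2. A GENERAL CONTROL PROBLEM

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_\partial$ for the norm of $L^2(\partial\Omega)$. For operators, $\|\cdot\|$ is the operator norm. Spaces are complexified when needed. Generic constants $C,c>0$ do not depend on $\rho$ or on the frequency variables $s,z$.

For $S\in\mathcal L(U,Y)$ let $J_S$ be the functional (1.1) with $S$ in place of $S_\rho$. It has a unique minimizer $\bar u_S$ in $U_{\rm ad}$.

**Lemma 2.1.** *Let $S,S'\in\mathcal L(U,Y)$ and $g=S\bar u_S-y_d$. Then*

$$
\alpha\|\bar u_{S'}-\bar u_S\|_U\le\|S'\|\,\|(S'-S)\bar u_S\|_Y+\|(S'-S)^*g\|_U .
$$

*Proof.* By the two variational inequalities and the strong monotonicity of $\nabla J_{S'}$, the left side is at most the norm of
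$$\nabla J_{S'}(\bar u_S)-\nabla J_S(\bar u_S)=S'^*(S'-S)\bar u_S+(S'-S)^*g.\qquad\square$$

For a function on $I$, let $\tau_hv(t)=v(t-h)$ for $t>h$ and $\tau_hv(t)=0$ otherwise.

**Lemma 2.2.** *Let $S\tau_h=\tau_hS$ and $\tau_hU_{\rm ad}\subset U_{\rm ad}$ for $0<h<T$, and let $y_d\in H^1(I;L^2(\Omega)^d)$. If $v$ is the extension by zero of $\bar u_S$ or of $S\bar u_S-y_d$, then*

$$
\|v(\cdot-h)-v\|^2_{L^2(\mathbb R;L^2)}\le Ch,\qquad 0<h<T.\tag{2.1}
$$

*Proof.* Put $u=\bar u_S$ and $y=Su$. Optimality gives

$$
\begin{aligned}
\tfrac12\|\tau_hy-y\|_Y^2+\tfrac\alpha2\|\tau_hu-u\|_U^2&\le J_S(\tau_hu)-J_S(u)\\
&=\int_{T-h}^T\Big((y,y_d)-\tfrac12\|y\|^2-\tfrac\alpha2\|u\|_\partial^2\Big)dt+\int_0^{T-h}\big(y,\,y_d-y_d(\cdot+h)\big)dt\\
&\le Ch-\int_{T-h}^T\Big(\tfrac14\|y\|^2+\tfrac\alpha2\|u\|^2_\partial\Big)dt .
\end{aligned}
$$

This is (2.1) for $u$ and $y$. The extension of $y_d$ satisfies (2.1) as well. $\square$

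## 3. THE STRONGLY DAMPED LAMÉ SYSTEM

**3.1. The transformed system.** For $\operatorname{Re}z\ge0$ set

$$
m(z)=\mu+z\tilde\mu,\qquad\beta(z)=\frac{\lambda+\mu+z(\tilde\lambda+\tilde\mu)}{m(z)},\qquad\mathcal A(z)=-\Delta-\beta(z)\nabla\operatorname{div}.
$$

The function $\beta$ is constant exactly for proportional damping, and

$$
\operatorname{Re}\beta\ge0,\qquad|\beta|\le C,\qquad|\operatorname{Im}\beta(z)|\le C\min(|z|,|z|^{-1}).\tag{3.1}
$$

With $k=\beta/(2+\beta)$ we have $|k|<1$ and

$$
\mathcal A=-(1+\beta/2)L_k,\qquad L_k=(1-k)\Delta+2k\nabla\operatorname{div}.\tag{3.2}
$$

Let $\operatorname{Re}s\ge1$ and $\xi=s^2/m(\rho s)$. The Laplace transform of (1.2) is $\xi\hat y+\mathcal A(\rho s)\hat y=0$. We also consider

$$
\xi p+\mathcal A(\rho s)p=g,\qquad p\in H_0^1(\Omega)^d.\tag{3.3}
$$

Test this equation with $\bar p$, multiply by $\bar s\,m(\rho s)$ and take real parts. This gives the first of the inequalities

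$$
|s|^2\|p\|^2+(1+\rho|s|^2)\|\nabla p\|^2\le C|s|\,|m(\rho s)|\,|(g,p)|,\tag{3.4}
$$

$$
|\xi|\,\|p\|^2\le C\|\nabla p\|^2+|(g,p)|,\tag{3.5}
$$

and the second is immediate from the tested equation. By the Lax–Milgram lemma, (3.3) is uniquely solvable, with $\|p\|_{H^1}\le C|s|^2\|g\|_{H^{-1}}$.

For $f\in C^\infty(\bar\Omega)^d$ let $\hat S_\rho(s)f$ and $\mathcal D(z)f$ be the solutions in $f+H_0^1(\Omega)^d$ of $\xi y+\mathcal A(\rho s)y=0$ and $\mathcal A(z)y=0$, respectively. The norms $\|\hat S_\rho(s)\|$ and $\|\mathcal D(z)\|$ are taken from $L^2(\partial\Omega)^d$ to $L^2(\Omega)^d$ and may be infinite. In any case,

$$
\|\hat S_\rho(s)f\|\le C|s|^4\big(\|f\|+\|\mathcal A(\rho s)f\|_{H^{-1}}\big).\tag{3.6}
$$

Moreover, $\hat S_\rho(s)f$ is holomorphic in $s$ and continuous in $\rho$.

A *smooth control* is a function that vanishes for $t\le0$ and belongs to $H^l(\mathbb R\times\Omega)^d$ for all $l$. The traces of smooth controls are dense in $U$. For such a control, the weak solution of (1.2) is the inverse Laplace transform of $\hat S_\rho(s)\hat u(s)$. It depends causally on $u$, and dominated convergence gives

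$$
S_\rho u\to S_0u\ \text{ in }Y\quad\text{for every smooth control }u.\tag{3.7}
$$

Cutting off $u$ after time $T$ and using Plancherel's theorem, we obtain

$$
\|S_\rho\|\le e^{\gamma T}\sup_{\operatorname{Re}s=\gamma}\|\hat S_\rho(s)\|,\qquad\gamma\ge1.\tag{3.8}
$$

Once this bound is known to be finite, $S_\rho$ is extended to $U$ by continuity.

**3.2. A boundary estimate.** There are smooth domains $\Omega_j\uparrow\Omega$ with uniform Lipschitz character, whose surface measures converge weakly to that of $\partial\Omega$, and a smooth real field $\mathbf h$ with $\mathbf h\cdot n\ge c$ on all $\partial\Omega_j$; see [19, Theorem 1.12]. Here $n$ is the outer normal. We write $\partial_{\mathbf h}=\mathbf h\cdot\nabla$.

We use the following estimates of Dahlberg. On a bounded Lipschitz domain $O$ let $v^*$ be the nontangential maximal function of $v$, and put
$$[v]^2=\|v^*\|^2_{L^2(\partial O)}+\int_O|\nabla v|^2\operatorname{dist}(x,\partial O)\,dx.$$
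If $w\in H^1(O)$ is harmonic, then $[w]+\|w\|_{L^2(O)}\le C\|w\|_{L^2(\partial O)}$ by [7, 8]. Moreover, $|\int_O\nabla w\cdot v|\le C[w][v]$ for vector fields $v\in H^1(O)^d$; see [9], and [17] for bounded domains. The constants depend only on the size and Lipschitz character of $O$. Hence, uniformly in $j$, harmonic functions $w\in H^1(\Omega_j)$ satisfy

$$
\|w\|^2_{L^2(\Omega_j)}+\Big|\int_{\Omega_j}w\,\partial_{\mathbf h}\bar w\Big|\le C\|w\|^2_{L^2(\partial\Omega_j)}.\tag{3.9}
$$

If $p\in H_0^1(\Omega)^d$ and $F=-\mathcal A(z)p\in L^2(\Omega)^d$, we define the conormal derivative by

$$
\langle\partial_\nu p,f\rangle=\int_\Omega\big(F\cdot f+\nabla p:\nabla f+\beta\operatorname{div}p\operatorname{div}f\big)dx .
$$

**Lemma 3.1.** *There is $\epsilon_0>0$ with the following property. Let $\beta$ satisfy the first two bounds in (3.1) and $|\operatorname{Im}\beta|\le\epsilon_0$. If $p\in H_0^1(\Omega)^d$ and $F=\Delta p+\beta\nabla\operatorname{div}p\in L^2(\Omega)^d$, then*

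$$
\|\partial_\nu p\|_\partial^2\le C\big(|\operatorname{Re}(F,\partial_{\mathbf h}p)|+\|\nabla p\|^2+|\operatorname{Im}\beta|^2\|F\|^2\big).
$$

*Proof.* Suppose first that the domain is one of the $\Omega_j$, so that $p\in H^2$. Put $q=\operatorname{div}p$. On the boundary $n\cdot\partial_{\mathbf h}p=(\mathbf h\cdot n)q$. Integration by parts gives the Rellich identity

$$
2\operatorname{Re}(F,\partial_{\mathbf h}p)=\int_{\partial\Omega_j}\mathbf h\cdot n\,\big(|\partial_np|^2+\operatorname{Re}\beta\,|q|^2\big)+2\operatorname{Im}\beta\,\operatorname{Im}\int_{\Omega_j}q\,\partial_{\mathbf h}\bar q+O(\|\nabla p\|^2).
$$

Since $(1+\beta)\Delta q=\operatorname{div}F$, we can write $q=w+q_1$ with $w$ harmonic, $q_1\in H_0^1$ and $\|q_1\|_{H^1}\le C\|F\|$. Then

$$
\int q\,\partial_{\mathbf h}\bar q=\int w\,\partial_{\mathbf h}\bar w+\int q\,\partial_{\mathbf h}\bar q_1-\int\operatorname{div}(q_1\mathbf h)\,\bar w .
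$$

By (3.9), the modulus of this expression is at most $C\|q\|_\partial^2+C(\|q\|+\|q\|_\partial)\|F\|$. Also $|q|\le|\partial_np|$ on the boundary. For small $\epsilon_0$, Young's inequality proves the assertion, uniformly in $j$.

In general, let $p_j\in H_0^1(\Omega_j)^d$ solve the equation with the same $F$. By Céa's lemma, $p_j\to p$ in $H_0^1(\Omega)^d$. For smooth $f$ we therefore have $\langle\partial_\nu p_j,f\rangle\to\langle\partial_\nu p,f\rangle$, while $\|f\|_{L^2(\partial\Omega_j)}\to\|f\|_\partial$. Thus the estimate passes to the limit. $\square$

For the solution $p$ of (3.3), Green's formula reads

$$
\int_\Omega\hat S_\rho(s)f\cdot g\,dx=-\langle\partial_\nu p,f\rangle.\tag{3.10}
$$

The same formula holds for $\mathcal D(z)$, with $\xi=0$. Lemma 3.1 therefore implies

$$
\|\mathcal D(z)\|\le C\quad\text{whenever }|\operatorname{Im}\beta(z)|\le\epsilon_0.\tag{3.11}
$$

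**3.3. Growth of the control-to-state operator.** By (3.1) and (3.11), $\|\mathcal D(z)\|$ is bounded for $|z|\ge R$ if $R$ is large. Hence

$$
\omega=\inf\Big\{\gamma>0:\ \sup_{\operatorname{Re}z\ge\gamma}\|\mathcal D(z)\|<\infty\Big\}
$$

is finite.

**Theorem 3.2.** *On every bounded Lipschitz domain, $S_\rho\in\mathcal L(U,Y)$ for $0\le\rho\le1$, and*

$$
\limsup_{\rho\to0}\ \rho\log\|S_\rho\|=\omega T .
$$

*Proof.* We proceed in three steps.

(i) *Low frequencies.* Let $\operatorname{Re}s=1$ and $\rho|s|\le1$, and put $\|p\|_s=|s|\|p\|+\|\nabla p\|$. Since $1+\rho|s|^2\le2|s|$, inequalities (3.4) and (3.5) give $(1+\rho|s|^2)\|p\|_s^2\le C|s|\|g\|\|p\|$. Thus

$$
(1+\rho|s|^2)\|p\|_s\le C\|g\|.
$$

We apply Lemma 3.1 with $F=\xi p-g$, using

$$
|\operatorname{Im}\xi|\le C|s|(1+\rho|s|^2),\qquad|\operatorname{Im}\beta|\le C\rho|s|,\qquad|\operatorname{Re}(p,\partial_{\mathbf h}p)|\le C\|p\|^2.
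$$

These bounds show that

$$
|\operatorname{Re}(F,\partial_{\mathbf h}p)|\le C(1+\rho|s|^2)\|p\|_s^2+C\|g\|\|p\|_s\le C\|g\|^2,
$$

$$
|\operatorname{Im}\beta|\,\|F\|\le C\rho|s|^2\|p\|_s+C\|g\|\le C\|g\|.
$$

By (3.10), there is $\epsilon_1>0$ such that

$$
\|\hat S_\rho(s)\|\le C\qquad\text{for }\operatorname{Re}s=1,\ \rho|s|\le\epsilon_1.\tag{3.12}
$$

In particular, $S_0$ is bounded.

(ii) *High frequencies.* Let $\rho|s|\ge\epsilon>0$. Then (3.4) gives $\|\nabla p\|^2\le C_\epsilon\|g\|\|p\|$, and (3.5) gives $|\xi|\|p\|\le C_\epsilon\|g\|$. Since $\hat S_\rho(s)=(\mathrm{id}-\xi(\xi+\mathcal A(\rho s))^{-1})\mathcal D(\rho s)$, we obtain

$$
\|\hat S_\rho(s)\|\le C_\epsilon\|\mathcal D(\rho s)\|.\tag{3.13}
$$

For $\gamma>\omega$ and $0<\rho\le\min(1,\gamma)$ we use (3.8) on the line $\operatorname{Re}s=\gamma/\rho$. It gives $\|S_\rho\|\le C_\gamma e^{\gamma T/\rho}$. Hence every $S_\rho$ is bounded and the upper limit is at most $\omega T$.

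(iii) *The lower bound.* The upper limit is nonnegative by (3.7). Suppose that $\|S_\rho\|\le e^{\gamma T/\rho}$ for some $\gamma>0$ and all small $\rho$. We show that $\omega\le\gamma$.

Choose $0\le\psi\in C_c^\infty(0,1)$ with support so close to $0$ that $\hat\psi$ has no zeros in $|z|\le R$. For smooth $f$, let $w$ have the Laplace transform $\hat\psi(z)\mathcal D(z)f$, and put $u(t)=\psi(t/\rho)f$. The identity $\mathcal D(\rho s)=(\mathrm{id}+\xi\mathcal A(\rho s)^{-1})\hat S_\rho(s)$ gives

$$
w(\cdot/\rho)=S_\rho u+\mathcal R_\rho S_\rho u_{tt}\quad\text{on }I .
$$

Here $\mathcal R_\rho$ is the causal operator with symbol $m(\rho s)^{-1}\mathcal A(\rho s)^{-1}$, which is uniformly bounded on $Y$. Taking $\rho=T/t$, we find

$$
\|w\|_{L^2(0,t;L^2)}\le Ct^2e^{\gamma t}\|f\|_\partial
$$

for all large $t$. Therefore $|\hat\psi(z)|\,\|\mathcal D(z)\|$ is bounded on $\operatorname{Re}z\ge\gamma'$, $|z|\le R$, for every $\gamma'>\gamma$. By the choice of $\psi$ and $R$, this proves $\omega\le\gamma$. $\square$

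**3.4. Uniform estimates.** A uniform bound follows from a condition on the stationary system alone.

**Assumption 3.3.** $\sup_{\operatorname{Re}z>0}\|\mathcal D(z)\|<\infty$.

**Lemma 3.4.** *Assumption 3.3 holds for proportional damping on every bounded Lipschitz domain. It holds for arbitrary damping on $C^2$ domains and on plane Lipschitz polygons.*

*Proof.* The first case is (3.11).

On a $C^2$ domain, $\mathcal A:H^2\cap H_0^1\to L^2$ is an isomorphism whenever $\operatorname{Re}\beta\ge0$. Its inverse depends continuously on $\beta$, which stays in a compact set. The trace theorem and Green's formula give the claim.

On a polygon we replace $H^2$ by the space with norm $\sum_{l=0}^2\|\varrho^{\,l-3/2}\nabla^lp\|$, and $L^2$ by the space with norm $\|\varrho^{1/2}g\|$, where $\varrho$ is the distance to the corners. The first norm controls $\|\nabla p\|_\partial$. By Kondrat'ev's theory, $\mathcal A$ is an isomorphism between these spaces if no corner exponent $\zeta$ satisfies $0<\operatorname{Re}\zeta\le1/2$. At an angle $\vartheta\in(0,2\pi)$ the exponents solve $\sin^2\zeta\vartheta=k^2\zeta^2\sin^2\vartheta$; see [11, Chapters 1 and 3]. The computation of this determinant is unchanged for complex $k$. For $\zeta=a+ib$ with $0<a\le1/2$, concavity gives $\sin a\vartheta\ge2a\sin(\vartheta/2)>a|\sin\vartheta|$. Hence

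$$
|\sin\zeta\vartheta|^2=\sin^2a\vartheta+\sinh^2b\vartheta>|\zeta|^2\sin^2\vartheta .
$$

Since $|k|<1$, there is no such exponent. $\square$

**Theorem 3.5.** *Under Assumption 3.3, $\sup_{0\le\rho\le1}\|S_\rho\|<\infty$, and*

$$
\|\hat S_\rho(s)-\hat S_0(s)\|\le C\min(1,\rho|s|^2),\qquad\operatorname{Re}s=1.\tag{3.14}
$$

*Proof.* By (3.12) and (3.13), $\hat S_\rho(s)$ is uniformly bounded on $\operatorname{Re}s=1$, so (3.8) gives the first claim.

Now fix $s$ and let $\rho$ be complex with $|\rho|\,|s|^2\le c$. For small $c$, the viscous term in the derivation of (3.4) is absorbed by the elastic term. Thus (3.3) remains solvable, with $\|p\|_s\le C\|g\|$. Moreover, $\operatorname{Re}\beta\ge0$, $|\operatorname{Im}\beta|\le Cc/|s|$ and $|\operatorname{Im}\xi|\le C|s|$. Step (i) above shows that $\|\hat S_\rho(s)\|\le C$ on this disc. Since $\hat S_\rho(s)f$ is holomorphic in $\rho$, the Schwarz lemma gives (3.14) for $\rho|s|^2\le c$. For the remaining $\rho$ it follows from the uniform bound. $\square$

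## 4. CONSTRUCTION OF A ROUGH BOUNDARY

In this section $d=2$. For a Lipschitz function $\varphi:[0,1]\to(-1,1)$ let

$$
\Omega_\varphi=\{0<x_1<1,\ \varphi(x_1)<x_2<1\},\qquad\Gamma_\varphi=\{(x_1,\varphi(x_1)):0<x_1<1\}.
$$

Then $\Omega_\varphi$ is a Lipschitz domain. A *corrector* is a $2\times2$ matrix $V(k,x)$ that is a polynomial in $k$, with coefficients smooth on $[0,1]\times\mathbb R$. Its defect is

$$
\operatorname{def}_\varphi(V)=\max_{|k|\le1}\Big(\|V-\mathrm{id}\|_{L^2(\Omega_\varphi)}+\|(x_2-\varphi)L_kV\|_{L^2(\Omega_\varphi)}\Big).
$$

**Proposition 4.1.** *Let $|k_0|<1$ and $\operatorname{Im}k_0\ne0$. There are a Lipschitz function $\varphi$, a closed disc $\mathcal N$ centered at $k_0$, a constant $C_*\ge1$ and correctors $V_j$, $j\ge1$, such that*

$$
\operatorname{def}_\varphi(V_j)\le\frac1j,\qquad\max_{|k|\le1}\|V_j\|_{L^\infty(\Gamma_\varphi)}\le e^{C_*j},\qquad\max_{k\in\mathcal N}\|V_j\|_{L^2(\Gamma_\varphi)}\le Ce^{-j}.\tag{4.1}
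$$

We will corrugate the boundary repeatedly. Each corrugation, together with a boundary layer, reduces a boundary norm whose weight depends on the slope.

**4.1. Boundary layers and the weight.** We use the unitary coordinates $y_\pm=(y_1\pm iy_2)/\sqrt2$, in which
$$(L_ky)_\pm=\Delta y_\pm+k(\partial_1\pm i\partial_2)^2y_\mp .$$
For an angle $\theta$ put

$$
X_1=x_1\cos\theta+x_2\sin\theta,\qquad X_2=x_2\cos\theta-x_1\sin\theta,\qquad N=\begin{pmatrix}0&0\\e^{-2i\theta}&0\end{pmatrix}.
$$

Then $L_k=\Delta+kN^*(\partial_{X_1}+i\partial_{X_2})^2+kN(\partial_{X_1}-i\partial_{X_2})^2$. Using $N^2=0$, one checks that

$$
L_k\big(e^{\pm iX_1}e^{-X_2\Lambda_\pm}\big)=0,\qquad\Lambda_+=\mathrm{id}+2kN,\quad\Lambda_-=\mathrm{id}+2kN^*.\tag{4.2}
$$

Write $\Lambda_\pm=B\mp iA$, where

$$
E=N+N^*,\qquad B=\mathrm{id}+kE,\qquad A=ik(N-N^*).
$$

With primes denoting derivatives in $\theta$, we have $E^2=\mathrm{id}$, $A'=2kE$ and $A^2=k^2\mathrm{id}$. Hence

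$$
\mathrm{id}+A'+A^2=B^2.\tag{4.3}
$$

For $k=k_0$ and Hermitian matrices $H(\theta)$ define

$$
\mathcal MH=H''+2AH'+2H'A^*+2AHA^*+2BHB^*-H .
$$

Since $\operatorname{Im}k_0\neq0$, we can fix $\theta_0$ with

$$
\frac{\pi}{2\sqrt{1+4(\operatorname{Im}k_0)^2}}<\theta_0<\frac\pi2 .\tag{4.4}
$$

Set $\chi(\theta)=\theta_0^2-\theta^2$.

**Lemma 4.2.** *There are $q>1$ and a smooth positive definite Hermitian matrix $H_0$ on $[-\theta_0,\theta_0]$ such that $H=\chi^qH_0$ satisfies $\mathcal MH\ge c\chi^{-2}H$ on $(-\theta_0,\theta_0)$.*

*Proof.* Throughout, $k=k_0$.

(i) *Reduction to two scalar equations.* Let $v'=-Av$ and $P=vv^*$, so that $P'=-AP-PA^*$. For a scalar function $h$, differentiation and (4.3) give

$$
\begin{aligned}
\mathcal M(hP)&=(h''+h)P+h\big(2BPB^*-B^2P-PB^{*2}\big)\\
&=\big(h''+(1-2\operatorname{Re}k^2)h\big)P+2|k|^2h\,EPE .
\end{aligned}
$$

Let $R_\theta=\operatorname{diag}(e^{i\theta},e^{-i\theta})$. The substitution $v=R_\theta\tilde v$ transforms $v'=-Av$ into

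$$
\tilde v'=-Z\tilde v,\qquad Z=i\begin{pmatrix}1&-k\\k&-1\end{pmatrix}.
$$

Here $Z^2=(k^2-1)\mathrm{id}$, and $Z$ anticommutes with $E(0)$. Let $v_0$ be an eigenvector of $Z$, with eigenvalue $\zeta\ne0$. Then

$$
v_1=e^{-\zeta\theta}R_\theta v_0,\qquad v_2=e^{\zeta\theta}R_\theta E(0)v_0
$$

are independent solutions. With $P_l=v_lv_l^*$ and $w=e^{4\theta\operatorname{Re}\zeta}$, we have $EP_1E=w^{-1}P_2$ and $EP_2E=wP_1$. Consequently $\mathcal M(h_1P_1+h_2P_2)=g_1P_1+g_2P_2$, where

$$
\begin{aligned}
g_1&=h_1''+(1-2\operatorname{Re}k^2)h_1+2|k|^2w\,h_2,\\
g_2&=h_2''+(1-2\operatorname{Re}k^2)h_2+2|k|^2w^{-1}h_1 .
\end{aligned}\tag{4.5}
$$

(ii) *The principal eigenvalue is positive.* The coupling coefficients in (4.5) are positive. By the Krein–Rutman theorem and the maximum principle (cf. [18]), there are $\nu\in\mathbb R$ and smooth functions $h_1,h_2$ with $g_l=\nu h_l$, which are positive in the open interval and have simple zeros at its ends.

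The function $h=\sqrt{h_1h_2}$ is $\chi$ times a smooth positive function. By the arithmetic–geometric mean inequality,

$$
\frac{h''}h=\frac12\Big(\frac{h_1''}{h_1}+\frac{h_2''}{h_2}\Big)-\frac14\Big(\frac{h_1'}{h_1}-\frac{h_2'}{h_2}\Big)^2
\le\nu-1+2\operatorname{Re}k^2-2|k|^2=\nu-1-4(\operatorname{Im}k)^2 .
$$

Multiply by $h\cos(\pi\theta/2\theta_0)$ and integrate by parts. With (4.4), this gives
$$\nu\ge1+4(\operatorname{Im}k)^2-(\pi/2\theta_0)^2>0.$$

(iii) *The ends of the interval.* Replace $h_l$ by $\chi^\epsilon h_l$, where $0<\epsilon<1$. We have $h_l'/h_l=\chi'/\chi+O(1)$ and $\chi'^2=4\theta_0^2-4\chi$. The quotients $g_l/h_l$ therefore become

$$
\nu+\epsilon\big((1+\epsilon)(\chi'/\chi)^2+O(\chi^{-1})\big)\ge\nu+\epsilon(c\chi^{-2}-C).
$$

For $\epsilon C\le\nu$, the matrix $H=\chi^\epsilon(h_1P_1+h_2P_2)$ has the required properties, with $q=1+\epsilon$. $\square$

**4.2. One corrugation.** Let $K=H^{-1}$, scaled so that $K\ge\mathrm{id}$, and put $\mathcal K=K/\cos\theta$. At $k=k_0$ define

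$$
M_\pm=K\Lambda_\pm\pm iK',\qquad C_\pm=HM_\pm^*.
$$

These matrices are kept fixed when $k$ varies. For $\epsilon>0$ set

$$
a=\epsilon\chi(\theta),\qquad\eta(\tau)=2\cos\tau,\qquad\tilde\Lambda_\pm=\Lambda_\pm\mp i\tan\theta\,\mathrm{id}.
$$

Define an angle $\Theta(\theta,\tau)$ and a matrix $G(k,\theta,\tau)$ by

$$
\tan\Theta=\tan\theta+\frac{a\,\eta'(\tau)}{\cos^2\theta},\qquad G=\mathrm{id}+a\sum_\pm e^{\pm i\tau}e^{-a\eta(\tau)\tilde\Lambda_\pm}C_\pm .
$$

**Lemma 4.3.** *There are $\epsilon>0$, $\gamma_0\in(0,1)$ and a closed disc $\mathcal N\subset\{|k|<1\}$ centered at $k_0$ such that, for $|\theta|<\theta_0$, we have $\chi(\Theta)\ge\chi(\theta)/2$, $|G|\le2$ for $|k|\le1$, and*

$$
\frac1{2\pi}\int_0^{2\pi}G^*\mathcal K(\Theta)G\,d\tau\le\gamma_0\,\mathcal K(\theta)\qquad\text{for }k\in\mathcal N.\tag{4.6}
$$

*Proof.* We have $K\ge c\chi^{-q}$, $|K^{(l)}|\le C\chi^{-q-l}$ for $l\le3$, and $|C_\pm|\le C/\chi$. Thus $|\Theta-\theta|\le C\epsilon\chi$ and $|G-\mathrm{id}|\le C\epsilon$. This proves the first two assertions for small $\epsilon$.

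Let $k=k_0$. Taylor expansion in the variable $\tan\theta$ gives, uniformly in $\theta$,

$$
\cos\theta\,\mathcal K(\Theta)=K+a\eta'(K'+K\tan\theta)+\tfrac12a^2\eta'^2(K''+K)+O(\epsilon^3\chi^{-q}).
$$

Likewise,

$$
G=\mathrm{id}+a\sum_\pm e^{\pm i\tau}C_\pm-a^2\eta\sum_\pm e^{\pm i\tau}\tilde\Lambda_\pm C_\pm+O(\epsilon^3).
$$

The means of $\eta'^2$, $\eta e^{\pm i\tau}$ and $\eta'e^{\pm i\tau}$ are $2$, $1$ and $\mp i$. In the mean of the product the terms with $\tan\theta$ cancel. So $\cos\theta$ times the left side of (4.6) equals

$$
K+a^2\Big(K''+K+\sum_\pm\big(C_\pm^*KC_\pm-M_\pm C_\pm-C_\pm^*M_\pm^*\big)\Big)+O(\epsilon^3\chi^{-q}).
$$

By the choice of $C_\pm$, the sum equals

$$
-\sum_\pm M_\pm HM_\pm^*=-2KBHB^*K-2(KA-K')H(A^*K-K').
$$

Since $H'=-HK'H$ and $H''=-HK''H+2HK'HK'H$, the coefficient of $a^2$ is $-K(\mathcal MH)K$. By Lemma 4.2 the whole expression is at most $(1-c\epsilon^2+C\epsilon^3)K$. We fix $\epsilon$ so that this factor is less than one.

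Finally, $|G(k)-G(k_0)|\le C|k-k_0|$ uniformly in $\theta$ and $\tau$, and both $\mathcal K(\Theta)$ and $\mathcal K(\theta)$ are comparable to $\chi^{-q}\mathrm{id}$. Hence (4.6) holds on a small disc. $\square$

Call $\varphi\in C^\infty([0,1])$ *admissible* if $|\varphi|<1$ and $\theta=\arctan\varphi'$ takes its values in $(-\theta_0,\theta_0)$. For such $\varphi$ put

$$
\mathcal E_\varphi(V)=\max_{k\in\mathcal N}\int_0^1\operatorname{tr}\big(V^*\mathcal K(\theta)V\big)\big|_{x_2=\varphi(x_1)}\,dx_1,\qquad|V|_\varphi=\max_{|k|\le1}\sup_{\Gamma_\varphi}|V| .
$$

**Lemma 4.4.** *Let $\varphi$ be admissible. For small $\delta>0$ there are admissible functions $\varphi_\delta$, with angles $\theta_\delta$, and correctors $W_\delta$ such that $\varphi_\delta\to\varphi$ uniformly and $\chi(\theta_\delta)\ge\chi(\theta)/3$. For every corrector $V$, the correctors $V_\delta=(\mathrm{id}+W_\delta)V$ satisfy, as $\delta\to0$,*

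$$
\operatorname{def}_{\varphi_\delta}(V_\delta)\to\operatorname{def}_\varphi(V),\qquad\limsup|V_\delta|_{\varphi_\delta}\le2|V|_\varphi,\qquad\limsup\mathcal E_{\varphi_\delta}(V_\delta)\le\gamma_0\,\mathcal E_\varphi(V).
$$

*Proof.* Constants in this proof may depend on $\varphi$ and $V$. Let $\ell(x_1)$ be the arclength along the graph, so that $\ell'=1/\cos\theta$, and let $\varrho=x_2-\varphi(x_1)$. With all coefficients evaluated at $\theta(x_1)$, set

$$
\varphi_\delta=\varphi+\frac{\delta a\,\eta(\ell/\delta)}{\cos\theta},\qquad W_\delta=a\sum_\pm e^{\pm i\ell/\delta}\exp\Big(-\frac{\varrho\cos\theta}\delta\,\tilde\Lambda_\pm\Big)C_\pm .
$$

The matrix $W_\delta$ is affine in $k$, because $N^2=0$. We have $\theta_\delta=\Theta(\theta,\ell/\delta)+O(\delta)$, and on the new graph

$$
V_\delta=G(k,\theta,\ell/\delta)\,V(k,x_1,\varphi(x_1))+O(\delta).
$$

Periodic averaging and Lemma 4.3 now give all assertions except the one on the defect.

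If $\theta$ is frozen, then $\ell+\varrho\sin\theta$ and $\varrho\cos\theta$ are the coordinates $X_1$ and $X_2$, up to constants. By (4.2), the terms of order $\delta^{-2}$ in $L_kW_\delta$ therefore cancel. On $\Omega_{\varphi_\delta}$ we have $\varrho\ge-C\delta$, and for $|k|\le1$ we obtain

$$
|W_\delta V|+\delta\,|L_k(W_\delta V)|\le Ce^{-c\varrho/\delta}.
$$

Thus $W_\delta V$ and $(x_2-\varphi_\delta)L_k(W_\delta V)$ are $O(\delta^{1/2})$ in $L^2(\Omega_{\varphi_\delta})$. Since $\operatorname{def}_{\varphi_\delta}(V)\to\operatorname{def}_\varphi(V)$, the proof is complete. $\square$

**4.3. Iteration.**

*Proof of Proposition 4.1.* Start with $\varphi_0=0$. Obtain $\varphi_n$ and $W_n$ by applying Lemma 4.4 to $\varphi_{n-1}$, with a parameter $\delta_n$ so small that $\|\varphi_n-\varphi_{n-1}\|_\infty\le2^{-n-1}$. Then $\chi(\theta_n)\ge3^{-n}\chi(0)$. Hence $\mathcal E_{\varphi_n}(\mathrm{id})<C_03^{qn}$, with $C_0$ independent of the $\delta_n$. Put

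$$
V_{j,j}=\mathrm{id},\qquad V_{j,n}=(\mathrm{id}+W_n)V_{j,n-1}\quad(n>j\ge1).
$$

We choose the $\delta_n$ successively so that, for all $1\le j\le l\le n$,

$$
\mathcal E_{\varphi_n}(V_{j,n})<C_03^{qj}\gamma_0^{n-j},\qquad\operatorname{def}_{\varphi_n}(V_{j,l})<\frac1j,\qquad|V_{j,l}|_{\varphi_n}<2^{l-j+1},
$$

$$
\max_{k\in\mathcal N}\int_0^1|V_{j,l}(k,x_1,\varphi_n(x_1))|^2dx_1<C_03^{qj}\gamma_0^{l-j}.
$$

At step $n$ these are finitely many strict inequalities. Those for $V_{n,n}$ hold by the choice of $C_0$. Those for $V_{j,n}$ with $j<n$ follow for small $\delta_n$ from Lemma 4.4 and $\mathcal K\ge\mathrm{id}$. Those with $l<n$ persist from the previous step, since their left sides are continuous under uniform convergence of the graph.

The functions $\varphi_n$ converge uniformly to some $\varphi$ with $|\varphi|\le1/2$ and Lipschitz constant at most $\tan\theta_0$. The last three inequalities pass to the limit in non-strict form. Choose an integer $C_*$ with $3^q\gamma_0^{C_*-1}\le e^{-2}$. Then $V_j=V_{j,C_*j}$ satisfies (4.1). $\square$

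## 5. OPTIMAL CONTROL PROBLEMS AND CONVERGENCE ANALYSIS

By Theorem 3.2, problem (1.1) has a unique solution $\bar u_\rho$ for every $\rho\in[0,1]$. We write $\bar y_\rho=S_\rho\bar u_\rho$.

**5.1. Convergence.**

**Theorem 5.1.** *Let Assumption 3.3 hold; for instance, let the damping be proportional, or let $\Omega$ be a $C^2$ domain or a plane polygon. Then $\bar u_\rho\to\bar u_0$ in $U$ and $\bar y_\rho\to\bar y_0$ in $Y$.*

*Suppose in addition that $y_d\in H^1(I;L^2(\Omega)^d)$, and that $U_{\rm ad}$ equals $U$ or is given by time-independent bounds $u_a\le0\le u_b$. Then*

$$
\|\bar u_\rho-\bar u_0\|_U+\|\bar y_\rho-\bar y_0\|_Y\le C\rho^{1/4}.
$$

*Proof.* Extend $\bar u_0$ and $g=\bar y_0-y_d$ by zero. The operator $S_\rho-S_0$ is the restriction to $I$ of $e^t\mathcal T_\rho e^{-t}$, where $\mathcal T_\rho$ is the Fourier multiplier with symbol $\hat S_\rho(1+i\tau)-\hat S_0(1+i\tau)$. Let $\Phi(\tau)$ be the sum of the squared spatial norms of the Fourier transforms of $e^{-t}\bar u_0$ and $e^tg$. By (3.14),

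$$
\|(S_\rho-S_0)\bar u_0\|_Y^2+\|(S_\rho-S_0)^*g\|_U^2\le C\int_{\mathbb R}\min\big(1,\rho(1+\tau^2)\big)^2\,\Phi(\tau)\,d\tau .
$$

The integral tends to zero by dominated convergence.

Under the additional hypotheses, Lemma 2.2 applies to $S_0$. Estimate (2.1) is preserved under multiplication by $e^{\pm t}$. Averaging it over $0<h<2/M$ gives $\int_{|\tau|>M}\Phi\le C/M$ for large $M$. A dyadic decomposition then bounds the integral by $C\rho^{1/2}$.

Both assertions now follow from Lemma 2.1 and the uniform bound for $S_\rho$. $\square$

**5.2. Non-proportional damping.**

**Theorem 5.2.** *Let the damping be non-proportional and $d\in\{2,3\}$. There are a bounded Lipschitz domain $\Omega$, a nonempty relatively open set $\Gamma\subset\partial\Omega$ and constants $\kappa\in(0,1/2)$, $r>2$, $c>0$, all independent of $T$, with the following property.*

*Let $\psi\in C_c^\infty((1-\kappa)T,T)$. Let $f\in C^\infty(\bar\Omega)^d$ vanish on $\partial\Omega\setminus\Gamma$, with $f_3=0$ if $d=3$. Then there are smooth controls $u_\rho$ such that*

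$$
\|u_\rho\|_{L^r(\Sigma)}\le Ce^{-cT/\rho},\qquad S_\rho u_\rho\to S_0(\psi f)\ \text{ in }Y\quad(\rho\to0).
$$

*In particular, $\liminf_{\rho\to0}\rho\log\|S_\rho\|\ge cT$.*

*Proof.* Let $z_0=1+i$. The function $k(z)$ is a nonconstant Möbius map with real coefficients, so $k_0=k(z_0)$ is not real. We apply Proposition 4.1 and write the $V_j$ in Cartesian components. Take $\Omega=\Omega_\varphi$ and $\Gamma=\Gamma_\varphi$ if $d=2$. If $d=3$, take their products with $(0,1)$ and replace $V_j$ by $\operatorname{diag}(V_j,1)$.

For a bounded function $F$ on the imaginary axis, $F(\rho\partial_t)$ denotes the Fourier multiplier with symbol $F(i\rho\tau)$. It is causal if $F$ is bounded and holomorphic in the right half-plane. We proceed in four steps.

(i) *Splitting of the corrector.* The function

$$
b(z)=\frac{1-z/z_0}{1+z/\bar z_0}
$$

maps the right half-plane conformally onto the unit disc. It satisfies $b(z_0)=0$, $b(0)=1$ and $b'(0)=-1$, and $|b|\ge1/3$ for $0\le\operatorname{Re}z\le1/2$. Choose $a_0\ge1$ such that $k(z)\in\mathcal N$ whenever $|b(z)|\le e^{-a_0}$. For small $\rho$ put

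$$
j=\Big\lfloor\frac{T}{4(C_*+2)\rho}\Big\rfloor,\qquad n=\Big\lfloor\frac j{4a_0}\Big\rfloor,\qquad\kappa=\frac1{16a_0(C_*+2)}.
$$

Then $n\rho\to\kappa T$. Regard $F_j(z)=V_j(k(z),\cdot)f$ as a holomorphic function with values in $L^2(\partial\Omega)^d$, and expand it in powers of $b$:

$$
F_j=P_j+b^nR_j,\qquad P_j=\sum_{l<n}c_l\,b^l .
$$

The function $R_j$ is bounded and holomorphic. By (4.1) and Cauchy's estimate, $\|c_l\|_\partial\le Ce^{-j+a_0l}$. Hence, for $\operatorname{Re}z\ge0$,

$$
\|P_j(z)\|_\partial\le Ce^{-j/2},\qquad\|F_j(z)\|_\partial\le Ce^{C_*j}.\tag{5.1}
$$

(ii) *The time profile.* The operator $\mathcal B=b(\rho\partial_t)^n$ is unitary on every $H^l(\mathbb R)$. Since $b(i\rho\tau)^n\to e^{-i\kappa T\tau}$, it converges strongly to the delay by $\kappa T$. The delayed function $\psi(\cdot-\kappa T)$ has compact support in $(T,\infty)$.

Choose a smooth function $\chi_1$ with values in $[0,1]$ that vanishes for $t\le T$ and equals one on a half-line containing this support. Put

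$$
\tilde\psi_\rho=\mathcal B^{-1}(\chi_1\mathcal B\psi).
$$

Then $\|\tilde\psi_\rho-\psi\|_{H^4}=\|(1-\chi_1)\mathcal B\psi\|_{H^4}\to0$.

The function $\mathcal B\tilde\psi_\rho$ vanishes for $t\le T$, and $R_j(\rho\partial_t)$ is causal. Thus $F_j(\rho\partial_t)\tilde\psi_\rho=P_j(\rho\partial_t)\tilde\psi_\rho$ for $t<T$, and (5.1) gives

$$
\|F_j(\rho\partial_t)\tilde\psi_\rho\|_U\le Ce^{-j/2}.\tag{5.2}
$$

Next, the transform of $\tilde\psi_\rho$ is $b(\rho s)^{-n}$ times the Laplace transform of $\chi_1\mathcal B\psi$. The first factor is holomorphic and bounded by $3^n$ in the strip $0\le\operatorname{Re}s\le1/(2\rho)$. The Paley–Wiener theorem for this strip gives

$$
\|e^{-t/(2\rho)}\tilde\psi_\rho\|_{L^2(\mathbb R)}\le3^ne^{-T/(2\rho)}\|\psi\|_{L^2}.
$$

By the choice of $j$ and $n$, it follows that

$$
\|\tilde\psi_\rho\|_{L^2(-\infty,T/2)}\le C3^ne^{-T/(4\rho)}\le Ce^{-(C_*+1)j}.\tag{5.3}
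$$

(iii) *The control.* Let $\chi_0$ be smooth, equal to zero for $t\le T/4$ and to one for $t\ge T/2$. Put

$$
\psi_\rho=\chi_0\tilde\psi_\rho,\qquad u_\rho(t,x)=\big[V_j(k(\rho\partial_t),x)\psi_\rho\big](t)\,f(x).
$$

By causality, $u_\rho$ is a smooth control. Moreover, $\psi_\rho\to\psi$ in $H^4(\mathbb R)$. From (5.1)–(5.3) we obtain $\|u_\rho\|_U\le Ce^{-j/2}$. From (4.1) and Fourier inversion we obtain $\|u_\rho\|_{L^\infty(\Sigma)}\le Ce^{C_*j}$. With $r=2+1/(2C_*)$, these bounds give

$$
\|u_\rho\|_{L^r(\Sigma)}^r\le Ce^{-j/2},
$$

which is the asserted estimate.

(iv) *The state.* Let $\tilde V=V_j-\mathrm{id}$. The difference $L_k(\tilde Vf)-(L_kV_j)f$ is a sum of terms $\partial(\tilde V\partial f)$ and $\tilde V\partial^2f$, multiplied by bounded constant matrices. Its $H^{-1}$ norm is therefore at most $C\|\tilde V\|$. Hardy's inequality in the variable $x_2$ bounds the $H^{-1}$ norm of $(L_kV_j)f$ by $C\|(x_2-\varphi)L_kV_j\|$. By (4.1),

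$$
\|\tilde Vf\|+\|L_k(\tilde Vf)\|_{H^{-1}}\le C/j,\qquad|k|\le1 .
$$

Now (3.2), (3.6) and Plancherel's theorem on $\operatorname{Re}s=1$ give

$$
\|S_\rho u_\rho-S_\rho(\psi f)\|_Y\le\frac Cj\|\psi_\rho\|_{H^4}+C\|\psi_\rho-\psi\|_{H^4}\longrightarrow0 .
$$

Together with (3.7), this proves the convergence of the states. Since (1.2), $\psi$ and $f$ are real, we may replace $u_\rho$ by its real part.

If $\psi f$ does not vanish identically on $\Sigma$, then $S_0(\psi f)\ne0$, because $\psi f$ is its trace. This gives the lower bound for $\|S_\rho\|$. $\square$

Let $U_*$ be the space of all $v\in U$ that vanish outside $((1-\kappa)T,T)\times\Gamma$, with $v_3=0$ if $d=3$. Controls from this space cost nothing in the limit.

**Corollary 5.3.** *Let the damping and $\Omega$ be as in Theorem 5.2, and let $T,\alpha>0$.*

(a) *If $U_{\rm ad}=U$, then for every $y_d\in Y$*

$$
\limsup_{\rho\to0}J_\rho(\bar u_\rho)\le\inf_{u\in U,\ v\in U_*}\Big(\tfrac12\|S_0(u+v)-y_d\|_Y^2+\tfrac\alpha2\|u\|_U^2\Big).
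$$

(b) *Let $U_{\rm ad}=U$ and $y_d=S_0(\psi f)\ne0$, with $\psi,f$ as in Theorem 5.2. Then*

$$
\bar u_\rho\to0,\qquad\bar y_\rho\to y_d,\qquad J_\rho(\bar u_\rho)\to0,
$$

*whereas $\bar u_0\ne0$ and $J_0(\bar u_0)>0$.*

(c) *For this target there are bounds $u_b=-u_a\in L^r(\Sigma)^d$, independent of $\rho$, for which the conclusions of* (b) *hold along $\rho=1/l$, $l\to\infty$.*

*Proof.* (a) Let $u$ be a smooth control and $v$ a finite sum of products $\psi f$. Insert into $J_\rho$ the sum of $u$ and the corresponding controls from Theorem 5.2, and use (3.7). Such pairs $(u,v)$ are dense in $U\times U_*$, and $S_0$ is bounded.

(b) We have $J_\rho(\bar u_\rho)\le J_\rho(u_\rho)\to0$, which gives the three limits. On the other hand, $J_0'(0)(\psi f)=-\|y_d\|_Y^2<0$, so $\bar u_0\ne0$.

(c) Let each component of $u_b$ be $|\psi f|+\sum_{l\ge l_0}|u_{1/l}|$, with $l_0$ large. The series converges in $L^r(\Sigma)$. The controls $0$, $\psi f$ and $u_{1/l}$ are admissible, so the proof of (b) applies. $\square$

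**5.3. The consistent damping laws.** We can now state the characterization.

**Theorem 5.4.** *Let $d\in\{2,3\}$ and $T,\alpha>0$. The following are equivalent.*

(a) *The damping is proportional.*

(b) *On every bounded Lipschitz domain, $\sup_{0<\rho\le1}\|S_\rho\|<\infty$.*

(c) *For every bounded Lipschitz domain, every $y_d\in Y$ and every nonempty closed convex set $U_{\rm ad}$, we have $\bar u_\rho\to\bar u_0$ in $U$.*

(d) *For every bounded Lipschitz domain and every $y_d\in Y$, the unconstrained optimal controls $\bar u_\rho$ converge weakly to $\bar u_0$.*

*Proof.* By Lemma 3.4 and Theorems 3.5 and 5.1, (a) implies (b) and (c). Clearly (c) implies (d). If (a) fails, then (b) fails by Theorem 5.2 and (d) fails by Corollary 5.3. $\square$

**Remark 5.5.** The construction gives no uniform $L^\infty$ bound for the controls $u_\rho$. We do not decide whether constant bounds $u_a,u_b$ restore convergence for non-proportional damping on all Lipschitz domains. Nor do we claim that the exponent $1/4$ in Theorem 5.1 is optimal.
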